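# On Estimating Small Frequency Moments by Splitting Buckets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$th frequency moment of a data stream over $n$ items is $F_p=\sum_i|f_i|^p$. For $0<p<2$, Ganguly and Cormode [7] estimate $F_p$ to within $1\pm\epsilon$, with probability $\frac34$, using space $O(\epsilon^{-2-p}\log^2 n\log F_1)$ and expected time $O(\log n\log F_1)$ per update. We give a short, self-contained proof of their theorem. For streams of integer insertions and deletions with a known bound $M\ge F_1$, our algorithm uses $O(\epsilon^{-2}\log^2 n\log M)$ bits. Each update takes $O(\log n)$ operations on words of $\log M$ bits, in the worst case. The algorithm keeps signed counters at randomly chosen nodes of a binary tree. Its analysis consists of a telescoping identity and one variance calculation, and uses no frequent items algorithm, stable distribution or pseudo-random generator.

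## 1 Introduction

A system that monitors network traffic or database transactions often cannot store its input, and keeps a small summary instead. The summary changes with every arriving record, so the cost of an update matters as much as the size of the summary.

A data stream is a sequence of updates $(i,v)$, where $i$ is an item from $[n]=\{1,\dots,n\}$ and $v$ is an integer of either sign. The frequency $f_i$ is the total of the updates to $i$. The stream does not depend on the random choices of the algorithm. We are given an integer $M\ge2$ such that $\sum_i|f_i|\le M$ at the time of the query. A word has $\lceil\log M\rceil$ bits, each $v$ fits in $O(1)$ words, and arithmetic and bitwise operations on words take unit time. This word size is written $\log F_1$ in [7]. Logarithms are to base 2, and $n\ge2$.

We study the estimation of $F_p=\sum_i|f_i|^p$ for $0<p<2$. The main theorem of Ganguly and Cormode [7, Theorem 8] gives an estimate $\hat F_p$ with $|\hat F_p-F_p|\le\epsilon F_p$ with probability $\frac34$. It uses space $O(\epsilon^{-2-p}\log^2n\log M)$, and its update time is $O(\log n\log M)$ in expectation and $O(\log^2n\log M)$ in the worst case. Our aim is a simpler proof of this theorem.

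### 1.1 Review

Alon, Matias and Szegedy [1] estimate $F_2$ by squaring a randomly signed sum of the frequencies, now called an AMS sketch. Hashing the items into $O(\epsilon^{-2})$ buckets, with one such sum per bucket, gives constant update time [5, 14]. For $p<2$, Indyk [9] replaces the signs by $p$-stable variables, but every update then changes about $\epsilon^{-2}$ counters.

*Hierarchical sampling.* The proof in [7] adapts the HSS technique [3], which descends from the work of Indyk and Woodruff [10]. It recovers the frequent items of $O(\log n)$ sub-sampled streams and groups them by thresholds derived from estimates of residual moments. It must control the items near group boundaries, and it is derandomized with Nisan's generator. The recursive sketch of Braverman and Ostrovsky [4], which they apply to $p>2$, dispenses with the groups and the generator. It still needs the frequent items of every level, with accurate frequencies.

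*Precision sampling.* The simplest earlier route to fast updates that we know is that of Andoni, Krauthgamer and Onak [2], which uses $O(\epsilon^{-2-p}\log^2n)$ words for $1\le p\le2$. The frequencies are multiplied by heavy-tailed random weights, and each product is estimated by a median over hash tables. After normalization by a rough estimate of the norm, the Precision Sampling Lemma converts these values into an estimate of $F_p$. Jowhari, Sağlam and Tardos [11] analyze such weights for all $0<p<2$ in the related sampling problem, taking a constant-factor estimator of the norm as a subroutine.

*Other techniques.* Kane, Nelson, Porat and Woodruff [12], extending [13], attain optimal space with update time $O(\log^2\frac1\epsilon\log\log\frac1\epsilon)$. They find the frequent items and estimate their contribution using roots of unity and Taylor expansion. The remaining items are handled by stable sketches, derandomized through Fourier analysis. Wang [15] avoids frequent items altogether, and estimates any $F_p$ with $0\le p\le2$ from one sketch. That work assumes a random oracle and integrates estimates of the moments $\sum_i(1-\cos\gamma f_i)$ over $\gamma$.

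*Contributions.* We prove the theorem of [7] for its whole range of $p$, with $\epsilon^{-2}$ in place of $\epsilon^{-2-p}$ and with worst-case update time $O(\log n)$. We do not match the bounds of [12]; the contribution is the simplicity of the proof.

The algorithms of [2, 4, 7, 12] all estimate individual frequencies, and their proofs must both bound the resulting errors and follow them through a second estimator. Our algorithm has no such step. It returns a fixed linear combination of $p$th powers of integer counters, and this combination is exactly unbiased. There are no medians, thresholds or real-valued weights, and no preliminary estimate of $F_p$. The probabilistic tools are four-wise independence and the inequalities of Jensen and Chebyshev.

Several ingredients are borrowed. The bucketed counters come from [1, 5, 14], and dyadic trees of counters are standard (see [6]). Correcting a coarse estimate by a sampled telescoping sum is the multilevel Monte Carlo principle [8]. For streams, level-by-level corrections occur in [4], where they are computed from frequent items. They also occur in the algorithm of Woodruff, Xie and Zhou [16] for $p>2$, which telescopes over the accuracy of COUNTSKETCH. The step we have not found in earlier work is to telescope over the splitting of buckets, and to bound each correction by a product over the two halves.

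*Organization.* Section 2 recalls AMS sketches and proves the one fact about them that we need. Section 3 presents the estimator and proves the theorem, and Section 4 concludes. Appendix A gives the routine hashing step for domains that are very large compared with $M$.

## 2 Review of AMS sketches

By adding items of frequency zero, we may assume that $n=2^L$. We identify the items with the $L$-bit strings, and with the elements of the field $GF(2^L)$. We use two standard hash functions, chosen independently.

- The *sign* $\xi_i\in\{-1,+1\}$ is given by the last bit of $Q(i)$, where $Q$ is a uniformly random polynomial of degree at most 3 over the field. By interpolation, the signs are uniform and four-wise independent.
- The *position* of item $i$ is $h(i)=\alpha i+\beta$, where $(\alpha,\beta)$ is uniform subject to $\alpha\ne0$. The map $h$ is a permutation. For $i\ne j$, the pair $(h(i),h(j))$ is uniform over the $n(n-1)$ pairs of distinct strings, since each such pair arises from exactly one $(\alpha,\beta)$.

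For a set $A$ of items, let
$$X(A)=\sum_{i\in A}\xi_if_i\qquad\text{and}\qquad F_p(A)=\sum_{i\in A}|f_i|^p .$$
From now on $0<p\le2$, so that $t\mapsto t^{p/2}$ is increasing, concave and subadditive on $[0,\infty)$.

**Lemma 1.** *If $A$ and $B$ are fixed disjoint sets, then $\mathsf E\big[|X(A)X(B)|^p\big]\le F_p(A)F_p(B)$.*

*Proof.* For $i,i'\in A$ and $j,j'\in B$, the expectation of $\xi_i\xi_{i'}\xi_j\xi_{j'}$ is 1 if $i=i'$ and $j=j'$, and is 0 otherwise. Hence $\mathsf E[X(A)^2X(B)^2]=F_2(A)F_2(B)$. By Jensen's inequality and then subadditivity,
$$\mathsf E\big[|X(A)X(B)|^p\big]\le F_2(A)^{p/2}F_2(B)^{p/2}\le F_p(A)F_p(B).\qquad\Box$$

## 3 Estimating $F_p$

Consider the complete binary tree whose nodes at level $l$ are the $l$-bit strings, for $0\le l\le L$. A node $u$ has level $|u|$ and, unless it is a leaf, children $u0$ and $u1$. Place item $i$ at the leaf $h(i)$. Let $S_u$ be the set of items in the subtree of $u$, and let $X_u=X(S_u)$, so that $X_u=X_{u0}+X_{u1}$. Fix a space parameter $k=2^r\le n$, and call the $k$ nodes at level $r$ *buckets*.

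The natural analogue of the fast $F_2$ estimator is the sum of $|X_b|^p$ over the buckets $b$. For $p<2$ it can be badly biased. If every $f_i$ equals 1, its expectation is at most $k(n/k)^{p/2}$, whereas $F_p=n$. The same sum taken over the *leaves* is exactly $F_p$, because each leaf holds one item. We therefore measure the change caused by splitting a node $u$:
$$D_u=|X_{u0}|^p+|X_{u1}|^p-|X_{u0}+X_{u1}|^p .$$
These changes telescope from the buckets down to the leaves. For every choice of $h$ and $\xi$,
$$F_p=\sum_{|b|=r}|X_b|^p+\sum_{l=r}^{L-1}\ \sum_{|u|=l}D_u . \tag{1}$$
We compute the first sum exactly and sample the second.

*Estimator.* Before the stream begins, for each bucket $b$ and each level $l$ with $r\le l<L$, choose a node $u(b,l)$ uniformly from the $2^{l-r}$ nodes at level $l$ in the subtree of $b$. These choices are independent of each other and of $h$ and $\xi$. Maintain $X_b$ for each bucket $b$, and maintain $X_{u0}$ and $X_{u1}$ for each chosen node $u$. Return
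$$\hat F_p=\sum_{|b|=r}\Big(|X_b|^p+\sum_{l=r}^{L-1}2^{l-r}D_{u(b,l)}\Big). \tag{2}$$

*Analysis.* Sampling could fail if one frequent item made some $D_u$ very large. The next inequality shows that a large $D_u$ needs mass in *both* children of $u$. It is classical, being the Cauchy–Schwarz inequality for the covariance of fractional Brownian motion, and it has a direct proof.

**Lemma 2.** *For all real $x$ and $y$, $\ \big|\,|x|^p+|y|^p-|x+y|^p\big|\le2|xy|^{p/2}$.*

*Proof.* Each of $|x|$, $|y|$, $|x+y|$ is at most the sum of the other two. Since $t^{p/2}$ is increasing and subadditive, the same holds for $a=|x|^{p/2}$, $b=|y|^{p/2}$, $c=|x+y|^{p/2}$. Thus $(a-b)^2\le c^2\le(a+b)^2$, that is, $|a^2+b^2-c^2|\le2ab$. $\Box$

**Lemma 3.** *$\mathsf E[\hat F_p]=F_p$ and $\mathsf{Var}[\hat F_p]\le2(L-r)F_p^2/k$.*

*Proof.* Fix a node $u$ at level $l<L$. Given $h$, the sets $S_{u0}$ and $S_{u1}$ are fixed and disjoint. By Lemmas 2 and 1,
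$$\mathsf E[D_u^2\mid h]\le4\,\mathsf E\big[|X_{u0}X_{u1}|^p\mid h\big]\le4\sum_{i\in S_{u0}}\ \sum_{j\in S_{u1}}|f_i|^p|f_j|^p .$$
Only pairs with $i\ne j$ occur in this sum. Each child of $u$ has $n/2^{l+1}$ leaves, so a given pair occurs with probability $\frac{(n/2^{l+1})^2}{n(n-1)}\le\frac12\cdot4^{-l}$. Therefore
$$\mathsf E[D_u^2]\le2\cdot4^{-l}F_p^2 . \tag{3}$$

Now condition on $h$ and $\xi$, which fixes every $X_u$ and $D_u$. The terms $2^{l-r}D_{u(b,l)}$ of (2) are then independent. Each has mean $\sum_uD_u$ and second moment $2^{l-r}\sum_uD_u^2$, where $u$ ranges over the nodes at level $l$ in the subtree of $b$. Adding the means and using (1) gives $\mathsf E[\hat F_p\mid h,\xi]=F_p$. Adding the variances gives
$$\mathsf E\big[(\hat F_p-F_p)^2\mid h,\xi\big]\le\sum_{l=r}^{L-1}2^{l-r}\sum_{|u|=l}D_u^2 .$$
Averaging over $h$ and $\xi$ and using (3), we obtain $\mathsf E[\hat F_p]=F_p$ and
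$$\mathsf{Var}[\hat F_p]\le\sum_{l=r}^{L-1}2^{l-r}\cdot2^l\cdot2\cdot4^{-l}F_p^2=\frac{2(L-r)}{k}F_p^2 .\qquad\Box$$

It remains to choose $k$ and count the resources.

**Theorem 4.** *Let $0<p\le2$ and $0<\epsilon<1$. For streams of integer updates with a known bound $M\ge\max(2,F_1)$, there is a one-pass algorithm whose output is within $\epsilon F_p$ of $F_p$ with probability at least $\frac34$. It uses $O(\epsilon^{-2}\log^2n\log M)$ bits, including its random bits. It processes each update with $O(\log n)$ operations on words of $\lceil\log M\rceil$ bits, in the worst case. The implied constants do not depend on $p$.*

*Proof.* We assume that $n\le16M^2$, so that an $L$-bit string fits in $O(1)$ words, and obtain success probability $\frac78$. Appendix A reduces the general case to this one, with an additional failure probability of at most $\frac18$.

*Accuracy.* Let $k$ be the least power of two that is at least $\min(n,64L/\epsilon^2)$. If $k=n$, then $r=L$ and (2) is exact. Otherwise, Lemma 3 and Chebyshev's inequality give
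$$\mathsf{Pr}\big\{|\hat F_p-F_p|>\tfrac\epsilon2F_p\big\}\le\frac{8L}{k\epsilon^2}\le\frac18 .$$
Rounding occurs only when (2) is evaluated. If all frequencies are zero, then all counters are zero and the output is 0. Otherwise $F_p\ge1$. The coefficients of the $p$th powers in (2) have total absolute value at most $k+3(n-k)\le3n$. Computing each power to within $\epsilon/(6n)$ therefore adds an error of at most $\frac\epsilon2F_p$, and needs $O(\log(nM/\epsilon))$ bits of working space.

*Space.* Since $|X_u|\le M$ at the time of the query, the counters may be kept modulo $2M+1$. We store $O(kL)$ counters, at most $kL$ chosen nodes, and $O(L)$ bits describing the field, $h$ and $\xi$. The total is $O(kL\log M)=O(\epsilon^{-2}\log^2n\log M)$ bits.

*Time.* On an update $(i,v)$, compute $h(i)$ and $\xi_i$. This takes $O(1)$ field operations, each consisting of $O(L)$ shifts and exclusive-ors. Let $b$ be the first $r$ bits of $h(i)$, and add $\xi_iv$ to $X_b$. For each $l$ with $r\le l<L$, test whether the first $l$ bits of $h(i)$ equal $u=u(b,l)$. If they do, add $\xi_iv$ to $X_{u0}$ or $X_{u1}$, according to the next bit. No counter of another bucket involves $i$, so the update takes $O(L)$ operations. $\Box$

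*Remarks.* 1. Theorem 4 contains [7, Theorem 8], since $\epsilon^{-2}\le\epsilon^{-2-p}$ and the worst-case time $O(\log n)$ meets both of the time bounds stated there.

2. The counters do not depend on $p$, so $p$ may be supplied after the stream has ended. The probability guarantee holds for each fixed $p$ separately.

## 4 Conclusions

The bucketed AMS estimator extends from $p=2$ to all $0<p\le2$ once its error is written as a sum over the splits of a binary tree. The squared effect of a split at level $l$ is charged to *pairs* of items, and a given pair is separated at a given node with probability $O(4^{-l})$. This factor pays for both the $2^l$ nodes of the level and the sampling weight $2^l/k$. Frequent items therefore need no separate treatment, and the theorem of Ganguly and Cormode follows from Chebyshev's inequality.

## A Reducing the size of the domain

Suppose that $n>16M^2$. We shrink the domain by universal hashing, a standard step (see, for example, [12, Section 1.3]).

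By Bertrand's postulate there is a prime $q$ with $4M^2\le q\le8M^2$. Cut the $L$-bit string $i$ into $d=O(\log n/\log M)$ words $i_1,\dots,i_d$, each of which is an integer less than $q$. Choose $c_1,\dots,c_d$ independently and uniformly modulo $q$, and replace each update $(i,v)$ by $(g(i),v)$, where
$$g(i)=\Big(\sum_{t=1}^dc_ti_t\Big)\bmod q .$$
Storing $g$ takes $O(\log n)$ bits, and evaluating it takes $O(d)=O(\log n)$ word operations.

Two distinct items differ in some word, so they collide with probability $1/q$. The frequencies are integers, so at most $M$ of them are non-zero. Hence $g$ is injective on the items of non-zero frequency, except with probability at most $\binom M2/q\le\frac18$. When it is injective on these items, the new stream has the same $F_p$ and $F_1$ as the original. Its domain, padded to a power of two, has size at most $16M^2<n$. Running the algorithm of Section 3 on the new stream, with independent random bits, gives the bounds of Theorem 4 with total failure probability at most $\frac18+\frac18=\frac14$.
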